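\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Spurious Minima in Unlabeled Projection Pursuit:\\
An Exact Law at Small Fixed Search Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum-kurtosis projection pursuit finds apparent structure even in Gaussian noise. We determine this effect exactly when the search dimension $d$ and the sample size $n$ grow with $d/n\to\gamma$, for every fixed $\gamma$ below an absolute constant that we do not compute. Three scalar equations give the limiting depth of the deepest spurious minimum and the shape of its projection. The same equations give the exponential rate of the significance level for depths up to twice the typical one. For a balanced mixture of two Gaussians with a common covariance, we obtain the exact critical separation. Below it, the global minimizer is asymptotically uncorrelated with the discriminant. Above it, the squared correlation exceeds $3/4$. The depth is a one-step replica symmetry breaking value, which Gordon's escape theorem overestimates. We prove that the large-deviation form of Gordon's inequality is sharp here, by applying it a second time around a conditioned critical point. This also gives the asymptotic radius of a random $\gamma n$-dimensional section of the $\ell_4^n$ ball, for the same range of $\gamma$.
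\end{abstract}

\section{Introduction}

Projection pursuit ranks directions by how far the projected sample is from Gaussian. A direction found in this way is informative only if it does better than the same search would do on noise. The basic quantity is therefore the optimum of the index on $n$ Gaussian observations in dimension $d$.

Grozavescu and Girolami (2026) study this competition for the minimum of the empirical excess kurtosis $\hat\kappa$. They show that noise reaches the floor $-2$ when $d$ is about $n$, and that for smaller $d$ it produces a depth of order at least $\sqrt{\log d/n}$. Their experiments suggest a depth near $6.36\sqrt{d/n}$, with a fitted exponent in $n$ of only $-0.44$. For a signal of excess kurtosis $\kappa_\star$ they prove that $n\gtrsim d/\kappa_\star^2$ suffices, up to logarithms, for a truncated criterion. They leave open the law of the depth, a converse for the empirical minimizer, and the form of the dependence on $d$.

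We answer these questions in the regime where the signal is held fixed and the search ratio $d/n$ tends to a small positive constant $\gamma$. In this regime the empirical kurtosis cannot be replaced by a Gaussian field, because all of its higher cumulants contribute to the limit. The answer is nevertheless explicit. On noise,
\[
\min_u\hat\kappa(u)\longrightarrow-D_0(\gamma),
\]
where $D_0$ is determined by three equations involving one-dimensional integrals. It is not a power of $\gamma$:
\[
D_0(\gamma)=c_1\sqrt\gamma-c_2\gamma+O(\gamma^{3/2}),
\qquad c_1\approx8.79,\quad c_2\approx31.5 .
\]

There are three contributions. Each holds for every fixed $\gamma\in(0,\gamma_0)$, where $\gamma_0>0$ is an absolute constant.

\begin{itemize}\itemsep2pt
\item We solve the Gaussian null problem. We obtain the depth, the limiting histogram of the spurious projection, and the exponential rate of the tail probability at depths between $D_0$ and $2D_0$.

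\item We locate the recovery threshold of the global minimizer for a balanced two-component mixture. The correlation with the discriminant jumps at the threshold, and we compute its limit up to twice the critical signal strength.

\item We prove that the large-deviation, or lifted, form of Gordon's inequality is exact for this nonconvex problem, although the ordinary form is not. The proof does not use a Parisi formula.
\end{itemize}

The results concern the global minimizer. They make no claim about computing it.

\section{Setup and scalar equations}
\label{sec:setup}

We observe $n$ independent copies of a vector $X\in\Rb^d$, the restriction of the data to the searched subspace. Its law is a balanced mixture of two Gaussians with a common nonsingular covariance. If $y\in\Rb^n$ is the vector of centred projections on $u\ne0$, then
\[
\hat\kappa(u)=\frac{n\sum_iy_i^4}{(\sum_iy_i^2)^2}-3 .
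\]
The criterion is affine invariant. We may therefore take the coordinates of $X$ to be independent, with the last $d-1$ standard Gaussian and the first distributed as
\[
Y_\theta=\theta\xi+\sqrt{1-\theta^2}\,g,
\qquad \xi\sim\mathrm{Unif}\{\pm1\},\quad g\sim\NN(0,1).
\]
Here $\theta\in[0,1)$, $\kappa_\star=-2\theta^4$, and $\theta=0$ is pure noise. In the inverse model of Grozavescu and Girolami, with gain $\varsigma$ and mean gap $\Delta$, one has $\theta^2=\varsigma^2\Delta^2/(4V_\varsigma)$, where $V_\varsigma$ is the variance along the discriminant.

Let $\hat u$ be a global minimizer. Any ties are broken by a measurable rule that sees only the space of centred projections. The squared population correlation between $\hat u^\top X$ and the discriminant is $\mathrm{corr}^2(\hat u)=\hat u_1^2/\|\hat u\|^2$.

\paragraph{A scalar map.}
For $b\le4$ and $0\le\chi\le1/20$, put $\phi_b(y)=y^4/4-by^2/2$. Define $y=y(x)$, $\nu$ and $M$ by
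\begin{equation}
x=y+\chi\nu,\qquad \nu=\phi_b'(y),\qquad M(x)=\phi_b(y)+\chi\nu^2/2 .
\label{eq:prox}
\end{equation}
Thus $M$ is the Moreau envelope of $\phi_b$, with $M'=\nu$ and $\partial_\chi M=-\nu^2/2$.

\paragraph{The noise equations.}
Given $z\in(0,1)$, put $m=\chi z/(1-z)$. Let $x$ have the law $\rho$ with density proportional to $e^{-x^2/2-mM(x)}$. The equations for $(b,\chi)$ are
\begin{equation}
\Eb[y\nu]=0,\qquad \chi^2\,\Eb[\nu^2]=\gamma(1-z).
\label{eq:null}
\end{equation}
At a solution $(b_z,\chi_z)$, let $\mu_z$ be the law of $y$ and set
\begin{equation}
D(z)=3-\frac{b_z}{1-\gamma},
\qquad
I(z)=\KL\big(\rho\,\|\,\NN(0,1)\big)+\frac\gamma2\big(z+\log(1-z)\big).
\label{eq:DI}
\end{equation}
The third equation is $I(z)=0$.

\paragraph{The signal equations.}
Throughout, $\tau=\sqrt{1-q^2}$ and $t=q^2$. Let $x=qY_\theta+\tau g$ with a new independent $g$. The equations for $(q,b,\chi)$ are
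\begin{equation}
\Eb[y\nu]=0,\qquad \chi^2\,\Eb[\nu^2]=\gamma\tau^2,\qquad \Eb[Y_\theta\nu]=0 .
\label{eq:signal}
\end{equation}
At a solution $(q_1,b_1,\chi_1)$, set $D_1(\theta)=3-b_1/(1-\gamma\tau_1^2)$.

\paragraph{The relevant solutions.}
We specify the solutions by their behaviour as $\gamma\to0$. Define $\lambda$ by $2\theta^4=\lambda\sqrt{24\gamma}$, and put
\[
\cE(z)=\frac{4-3z}{2\sqrt{1-z}},\qquad
f(z)=\frac{z^2}{4(1-z)}+z+\log(1-z),\qquad
R_\lambda(t)=\lambda t^2+2\sqrt{1-t}.
\]
The function $f$ has one zero in $(0,1)$, namely $z_*\approx0.8045$. For $\lambda\ge1.35$, let $t_\lambda\in(2/3,1)$ solve $2\lambda t\sqrt{1-t}=1$. Let $\lambda_*\approx1.406$ be the value with $t_{\lambda_*}=z_*$. Then $R_{\lambda_*}(z_*)=\cE(z_*)=:\cE_*\approx1.794$. Finally, $\Lambda\ge24$ is an absolute constant, chosen in Appendix~\ref{app:thm2}.

\begin{lemma}[Solutions of the scalar equations]
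\label{lem:solve}
The following hold for all sufficiently small $\gamma$. The limits are uniform as $\gamma\to0$.
\begin{enumerate}\itemsep2pt
\item[(a)] For $z\in[0.7,0.99]$, equations \eqref{eq:null} have a locally unique solution, smooth in $(\sqrt\gamma,z)$, with
\[
6\chi_z^2/\gamma\to1-z,\qquad D(z)/\sqrt{24\gamma}\to\cE(z),\qquad I(z)/\gamma\to f(z)/2 .
\]
The law $\mu_z$ is symmetric, with variance $1-\gamma$ and excess kurtosis $-D(z)$. Both $D$ and $I$ are strictly increasing, and $I$ has one zero $z_\gamma$. We define $D_0=D(z_\gamma)$.

\item[(b)] For $\lambda\in[1.35,\Lambda]$, equations \eqref{eq:signal} have a locally unique solution with
\[
q_1\to\sqrt{t_\lambda},\qquad 6\chi_1^2/\gamma\to1-t_\lambda,\qquad D_1/\sqrt{24\gamma}\to R_\lambda(t_\lambda).
\]
The function $D_1(\theta)$ is strictly increasing. It equals $D_0$ at one point $\theta_c$, and the corresponding $\lambda$ tends to $\lambda_*$.

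\item[(c)] Both solutions satisfy
\begin{equation}
\Eb\left[\left(\frac{\chi\phi_b''(y)}{1+\chi\phi_b''(y)}\right)^2\right]<\gamma .
\label{eq:stable}
\end{equation}
\end{enumerate}
\end{lemma}

\section{The depth of spurious minima}

\begin{theorem}[Exact null law]
\label{thm:null}
There is an absolute constant $\gamma_0>0$ such that the following hold when $\theta=0$ and $d/n\to\gamma\in(0,\gamma_0)$.
\begin{enumerate}\itemsep2pt
\item[(a)] $\min_u\hat\kappa(u)\to-D_0$ in probability.
\item[(b)] Scale the centred projections on $\hat u$ to have mean square $1-\gamma$. Their empirical law converges weakly, in probability, to $\mu_{z_\gamma}$.
\item[(c)] For $z\in[z_\gamma,0.98]$,
\[
\frac1n\log\Pr\Big(\min_u\hat\kappa(u)\le-D(z)\Big)\longrightarrow-I(z).
\]
These values of $D(z)$ cover the interval $[D_0,2D_0]$.
\end{enumerate}
\end{theorem}

The ratio $\gamma$ stays fixed in this statement, and the limits contain no error term in $\gamma$. Part (b) identifies the histogram that the search extracts from noise. Part (c) gives the significance of an observed depth on the exponential scale.

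\begin{corollary}[Expansion and random sections]
\label{cor:expand}
As $\gamma\to0$,
\begin{equation}
D_0(\gamma)=\cE_*\sqrt{24\gamma}-\Big(36-18z_*+\frac{3z_*^2}{1-z_*}\Big)\gamma+O(\gamma^{3/2}).
\label{eq:expand}
\end{equation}
Moreover, let $V\subset\Rb^n$ be a uniformly random subspace with $\dim V/n\to\gamma\in(0,\gamma_0)$. Then, in probability,
\[
n^{-1/4}\max\{\|y\|_2:\ y\in V,\ \|y\|_4\le1\}\longrightarrow(3-D_0(\gamma))^{-1/4}.
\]
\end{corollary}

The second term of \eqref{eq:expand} is already more than a tenth of the first at $\gamma=10^{-3}$. It lowers the fitted constant and flattens the fitted exponent in $n$, as in the measurements of Grozavescu and Girolami. The comparison is only qualitative, since their dimensions are moderate and their ratios may exceed $\gamma_0$.

\section{Comparing the signal with the deepest spurious minimum}

\begin{theorem}[Exact recovery threshold]
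\label{thm:signal}
The constant $\gamma_0$ can be chosen so that the following hold for fixed $\theta\in(0,1)$ and $d/n\to\gamma\in(0,\gamma_0)$.
\begin{enumerate}\itemsep2pt
\item[(a)] If $\theta<\theta_c$, then $\mathrm{corr}^2(\hat u)\to0$ and $\hat\kappa(\hat u)\to-D_0$ in probability.
\item[(b)] If $\theta>\theta_c$, then $\mathrm{corr}^2(\hat u)>3/4$ with probability tending to one.
\item[(c)] If $\theta_c<\theta\le2\theta_c$, then $\mathrm{corr}^2(\hat u)\to q_1^2$ and $\hat\kappa(\hat u)\to-D_1(\theta)$ in probability.
\end{enumerate}
\end{theorem}

The threshold equation is $D_1(\theta)=D_0$. It differs from the equation $|\kappa_\star|=D_0$, because the informative minimum is also deepened by overfitting. For small $\gamma$, recovery begins when $|\kappa_\star|$ is about $78\%$ of the noise depth. Lemma~\ref{lem:solve} gives $\theta_c\sim(\sqrt6\lambda_*)^{1/4}\gamma^{1/8}$. The exponent $1/8$ of the sufficient bound is therefore the leading behaviour of the exact curve.

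\section{The comparison bound establishes its own sharpness}
\label{sec:method}

The attainable projections form a random subspace of $\Rb^n$. We divide it into bands according to the overlap with one distinguished vector. That vector is the signal in Theorem~\ref{thm:signal} and a conditioned critical point in Theorem~\ref{thm:null}. One bound treats both cases.

Let $Y$ be a random variable whose law is determined by its moments. A \emph{family of potentials} is a jointly continuous function $\psi_a(Y,v)$, with $a$ in a compact set, such that
\[
-3v^2-C(1+|Y|)^C\le\psi_a(Y,v)\le C(1+|Y|+|v|)^C .
\]
For one potential $\psi$ and a level $e$, define
\begin{gather}
M_\chi(Y,x)=\min_v\Big\{\psi(Y,v)+\frac{(x-v)^2}{2\chi}\Big\},
\qquad
L(m,\chi)=\Eb_Y\log\Eb_g\,e^{-mM_\chi(Y,g)},\notag\\
J(r)=\tfrac12\sup_{0\le z<1}\{zr^2+\gamma\log(1-z)\},
\qquad
\Psi=\frac{s^2}2-J(\ell+s)+m\Big(e+\frac{\ell^2}{2\chi}\Big)+L(m,\chi),\notag\\
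\Sigma(\psi,e)=\inf_{s\ge0}\ \sup_{\ell\ge0}\ \inf_{0\le m\le1/20,\ 0<\chi\le1/20}\Psi .
\label{eq:Sigma}
\end{gather}

\begin{lemma}[Lifted comparison on a band]
\label{lem:band}
Let $(Y_i)_{i\le n}$ be deterministic vectors whose empirical moments converge to those of $Y$. Let $E\subset\Rb^n$ be a subspace of bounded codimension. Let $W$ be a uniformly random subspace of $E$ with $\dim W/n\to\gamma\in(0,1)$. Suppose that $e_a$ is continuous and $\Sigma(\psi_a,e_a)<\zeta$ for every $a$. Then there is $\eta>0$ such that, for large $n$,
\[
\Pr\Big(\exists a,\ \exists v\in W:\ \big|\tfrac1n\|v\|^2-(1-\gamma)\big|\le\eta,\ \
\tfrac1n\textstyle\sum_i\psi_a(Y_i,v_i)\le e_a+\eta\Big)\le e^{n(\zeta-\eta)} .
\]
\end{lemma}

Taking $s=0$ and $m$ small in \eqref{eq:Sigma} gives the ordinary form of Gordon's bound:
\begin{equation}
S:=\Eb M_\chi(Y,g)-e-\frac\gamma{2\chi}>0\ \text{ for some }\chi
\quad\Longrightarrow\quad\Sigma(\psi,e)<0 .
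\label{eq:RS}
\end{equation}
On noise, \eqref{eq:RS} has the constant $2$ in place of $\cE_*$ at leading order, so it is not sharp.

We use two families of potentials. The first tests whether $qY+\tau v$ has excess kurtosis at most $-D$:
\begin{equation}
\psi^A_q=\phi_b(qY+\tau v),\qquad
e^A_q=\frac{(3-D)r_q^2}4-\frac{br_q}2,\qquad
r_q=q^2\Eb Y^2+\tau^2(1-\gamma).
\label{eq:A}
\end{equation}
The second compares $qY+\tau v$ with a critical point $Y$. It is divided by $\tau^2$, so that it remains informative at $q=1$:
\begin{equation}
\psi^B_q=\tfrac32(tY^2-1)v^2+q\tau Y(v^3-3v)+\tfrac14\tau^2v^4,\qquad
e^B_q=\tfrac14(1+t)\Eb Y^4-\tfrac32(1-\gamma).
\label{eq:B}
\end{equation}
Both are polynomials with $\partial_v^2\psi\ge-4$, and hence satisfy the growth condition. Write $\Sigma^A(q;b,D)$ and $\Sigma^B(q)$ for their exponents.

\begin{lemma}[Band inequalities]
\label{lem:ineq}
There are $q_0\in(0,1/2)$ and $c>0$ such that the following hold for all sufficiently small $\gamma$.
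\begin{enumerate}\itemsep2pt
\item[(a)] Let $z\in[0.7,0.99]$. Let $Y\sim\mu_z$, or $Y=Y_\theta$ with $\lambda\le\Lambda$. For $0\le q\le q_0$,
\[
\Sigma^A(q;b_z,D(z))\le-I(z)-c\gamma q^2 .
\]
\item[(b)] If $z\in[z_\gamma,0.99]$ and $Y\sim\mu_z$, then $\Sigma^B(q)<0$ for $q_0\le q\le1$.
\item[(c)] Let $Y=Y_\theta$ and $q_0\le q\le1$. If $\lambda<1.35$, then $\Sigma^A(q;3,D_0)<0$. If $1.35\le\lambda\le\Lambda$ and $D\ge\max(D_0,D_1)$, then $\Sigma^A(q;b_1,D)<0$ unless $q=q_1$ and $D=D_1$.
\end{enumerate}
\end{lemma}

Part (a) at $q=0$ bounds the probability of a deep minimum from above. For the reverse bound we count the critical points that are unique global minimizers up to sign. There are at most two, so their expected number bounds a probability from below. The other bands show that a conditioned critical point is such a minimizer.

\begin{proposition}[The comparison exponent is attained]
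\label{prop:attain}
Let $\gamma\in(0,1)$, and take a solution of \eqref{eq:null} with $0<b\le4$ that satisfies \eqref{eq:stable}. For $Y\sim\mu_z$ and some $q_0\in(0,1)$, suppose that $\Sigma^A(q;b_z,D(z))<0$ on $[0,q_0]$ and $\Sigma^B(q)<0$ on $[q_0,1]$. Let $G$ be an $n\times d$ standard Gaussian matrix with $d/n\to\gamma$. Then there are compact sets $\cA_n\subset\Rb^n$, on which each empirical moment converges uniformly to that of $\mu_z$, such that
\[
\Pr\big(Gu\in\cA_n\text{ for some unit }u\big)\ge e^{-nI(z)-o(n)} .
\]
\end{proposition}

\section{Related work}

\paragraph{Projection pursuit.}
Pe\~na and Prieto (2001) proposed kurtosis directions for cluster identification, and Radoji\v ci\'c et al.\ (2021) derived their large-sample behaviour in fixed dimension. Sun (1991) and Kuriki and Takemura (2008) approximated significance levels in fixed dimension. Diaconis and Freedman (1984) and Bickel et al.\ (2018) studied the projections of high-dimensional Gaussian samples.

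\paragraph{Variational formulas.}
Montanari and Zhou (2024) conjectured a Parisi formula for the optimum of an additive index at fixed ratio. A variational formula for bounded continuous potentials at positive temperature is given by OpenAI (2026); see also Chen and Mourrat (2026). Our contribution is an explicit evaluation for kurtosis, together with the tail exponent and the planted transition. The value we obtain corresponds to a constant order parameter in the Montanari--Zhou functional, which is the one-step replica symmetry breaking form. Huang et al.\ (2026) study the separate question of algorithmic thresholds.

\paragraph{Comparison inequalities and critical points.}
Lemma~\ref{lem:band} rests on Gordon (1988). Using that inequality on the exponential scale is the lifting idea of Stojnic (2013), and it gives a bound on one side. Expected numbers of critical points of empirical risks were studied by Maillard et al.\ (2020, 2026). Montanari and Saeed (2026) use them to treat regimes in which the landscape becomes trivial. We know of no earlier published proof that either method gives the exact optimum of a projection index at fixed ratio when the ordinary Gordon bound fails to do so.

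\paragraph{Spin glasses.}
The constant $\cE_*$ is the ground state energy of the spherical four-spin model (Auffinger et al., 2013; Subag, 2017). The constant $\lambda_*$ is the maximum likelihood threshold of the spiked four-tensor (Jagannath et al., 2020). These Gaussian models describe the limit $\gamma\to0$ of our equations. Conditioning on a critical point and controlling its bands by a one-sided bound is an idea of Huang and Sellke (2023), who use it for Gaussian Hamiltonians. The iteration in Appendix~\ref{app:thm2} follows Bolthausen (2014) and the first stage of the algorithm of Montanari and Zhou (2024).

\section{Discussion and limitations}

For $\gamma<\gamma_0$, the effect of restricting the search is described by the single curve $\theta_c(\gamma)$. A subspace that contains the discriminant and is chosen independently of the sample changes only the value of $\gamma$. The restriction restores recovery when it moves $\theta_c$ below $\theta$.

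The main limitation is that $\gamma_0$ is not explicit. Lemma~\ref{lem:band} and Proposition~\ref{prop:attain} do not assume that $\gamma$ is small. Smallness is used to solve the scalar equations and to verify the scalar inequalities of Lemma~\ref{lem:ineq}. We do not claim that the formula holds for all $\gamma<1$, and we expect further symmetry breaking near $\gamma=1$.

Only balanced two-component mixtures and the untruncated criterion are treated. The theorems also say nothing about a local optimizer. Davis et al.\ (2025) conjecture that efficient clustering with unknown covariance needs of order $d^2$ observations. A steeper dependence on $d$ in experiments with gradient descent is therefore compatible with Theorem~\ref{thm:signal}.

\section*{AI Use Statement}
This manuscript, including its proofs, was written by a generative AI system. It reports no experiments.

\section*{References}
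{\small\parindent0pt\parskip2pt
A.~Auffinger, G.~Ben Arous and J.~\v Cern\'y (2013). Random matrices and complexity of spin glasses. \emph{Comm. Pure Appl. Math.} 66.

M.~Bayati and A.~Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory} 57.

R.~Berthier, A.~Montanari and P.-M.~Nguyen (2020). State evolution for approximate message passing with non-separable functions. \emph{Inf. Inference} 9.

P.~Bickel, G.~Kur and B.~Nadler (2018). Projection pursuit in high dimensions. \emph{Proc. Natl. Acad. Sci.} 115.

L.~Blum, F.~Cucker, M.~Shub and S.~Smale (1998). \emph{Complexity and Real Computation}. Springer.

E.~Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325.

H.-B.~Chen and J.-C.~Mourrat (2026). On Hamilton--Jacobi equations and perceptron models. arXiv:2611.20870.

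D.~Davis, M.~D\'iaz and K.~Wang (2025). Clustering a mixture of Gaussians with unknown covariance. \emph{Bernoulli} 31.

P.~Diaconis and D.~Freedman (1984). Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12.

Y.~Gordon (1988). On Milman's inequality and random subspaces which escape through a mesh in $\Rb^n$. \emph{Lecture Notes in Math.} 1317.

R.~Grozavescu and M.~Girolami (2026). Search dimension in unlabeled projection pursuit: a scaling law for subspace restriction. arXiv:2609.37917.

B.~Huang and M.~Sellke (2023). A constructive proof of the spherical Parisi formula. arXiv:2311.15495.

B.~Huang, M.~Sellke and N.~Sun (2026). Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.

A.~Jagannath, P.~Lopatto and L.~Miolane (2020). Statistical thresholds for tensor PCA. \emph{Ann. Appl. Probab.} 30.

S.~Kuriki and A.~Takemura (2008). The tube method for the moment index in projection pursuit. \emph{J. Statist. Plann. Inference} 138.

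A.~Maillard, G.~Ben Arous and G.~Biroli (2020). Landscape complexity for the empirical risk of generalized linear models. \emph{Mathematical and Scientific Machine Learning}.

A.~Maillard, T.~Bonnaire and G.~Biroli (2026). Topological exploration of high-dimensional empirical risk landscapes. arXiv:2602.17779.

A.~Montanari and B.~Saeed (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

A.~Montanari and K.~Zhou (2024). Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970.

OpenAI (2026). The free energy of the spherical random perceptron. Preprint, github.com/openai/math.

D.~Pe\~na and F.~Prieto (2001). Cluster identification using projections. \emph{J. Amer. Statist. Assoc.} 96.

U.~Radoji\v ci\'c, K.~Nordhausen and J.~Virta (2021). Large-sample properties of unsupervised estimation of the linear discriminant using projection pursuit. \emph{Electron. J. Stat.} 15.

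J.~Silverstein and Z.~Bai (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.} 54.

M.~Stojnic (2013). Negative spherical perceptron. arXiv:1306.3980.

E.~Subag (2017). The complexity of spherical $p$-spin models: a second moment approach. \emph{Ann. Probab.} 45.

J.~Sun (1991). Significance levels in exploratory projection pursuit. \emph{Biometrika} 78.

S.~Szarek (1978). On Kashin's almost Euclidean orthogonal decomposition of $\ell_1^n$. \emph{Bull. Acad. Polon. Sci.} 26.\par}

\appendix

\section{Proofs}

Throughout, $\eps=\sqrt\gamma$, and $H_j$ is the monic Hermite polynomial of degree $j$, so that $\Eb H_j(g)^2=j!$. Powers of vectors are taken coordinatewise. ``With high probability'' means with probability tending to one as $n\to\infty$.

\subsection{Preliminaries}
\label{app:prelim}

We use three standard facts. In the first two, $G$ is a standard Gaussian linear map from $\Rb^k$ to a Euclidean space $E$ with $\dim E>k$.

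\begin{enumerate}\itemsep2pt
\item[(F1)] \emph{Gordon's inequality} (Gordon, 1988). Let $g\in E$, $h\in\Rb^k$ and $Z\in\Rb$ be independent standard Gaussians, independent of $G$. For compact $\cT\subset E$ and $c\in\Rb$,
\[
\Pr\Big(\min_{\|u\|=1}\dist(Gu,\cT)+Z<c\Big)\le\Pr\big(\dist(g,\cT)-\|h\|<c\big).
\]
This is the min--max comparison of $\langle w,Gu-v\rangle+Z$ with $\langle w,g-v\rangle+\langle h,u\rangle$. The minimum is over unit $u$ and $v\in\cT$, and the maximum is over unit $w$.

\item[(F2)] \emph{Inverse Wishart.} Let $v\ne0$ lie in the range of $G$ and be chosen as a function of that range. Then $\|v\|^2/\|G^{-1}v\|^2$ is chi-squared with $\dim E-k+1$ degrees of freedom. Indeed, given the range, $GG^\top$ restricted to it is a Wishart matrix.

\item[(F3)] \emph{Kashin's theorem} (Szarek, 1978). Let $V\subset\Rb^n$ be uniformly random with $\dim V/n\to\gamma\in(0,1)$. With high probability, $\|w\|_1\ge c_\gamma\sqrt n\|w\|$ on $V^\perp$. By duality, every $y\in\Rb^n$ is then within $\dist(y,V)/(c_\gamma\sqrt n)$ of $V$ in the $\ell_\infty$ norm.
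\end{enumerate}

\paragraph{Smoothness up to $\eps=0$.}
Consider a smooth family of polynomials $\psi(Y,v)$ with $\partial_v^2\psi\ge-4$, and let $m,\chi\in[0,1/20]$. The minimizer in $M_\chi$ solves $x=v+\chi\partial_v\psi$, and $1+\chi\partial_v^2\psi\ge4/5$. Hence the minimizer and $M_\chi$ are smooth in all variables, including at $\chi=0$, where $M_0=\psi$. All their derivatives grow polynomially in $(Y,x)$.

Also $\partial_x^2M_\chi\ge-5$. The density proportional to $e^{-x^2/2-mM_\chi(Y,x)}$ is therefore $3/4$-strongly log-concave, and its mode is bounded by a polynomial in $|Y|$. Each of its moments is bounded in the same way. All the expectations below may thus be differentiated any number of times, up to the boundary $m=\chi=0$.

We take $m$, $\chi$, $3-b$ and $D$ to be bounded multiples of $\eps$, and call the multiples scaled parameters. If a smooth function vanishes to order $j$ at $\eps=0$, then its quotient by $\eps^j$ is smooth.

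The variable $Y_\theta$ matches three Gaussian moments. For smooth $F$ with polynomially bounded derivatives, Taylor expansion in $\theta$ therefore gives $\Eb F(Y_\theta)=\Eb F(g)+\theta^4\tilde F(\theta)$. The remainder $\tilde F$ is smooth in $\theta\in[0,1/2]$ and in any parameters of $F$. We replace the prefactor $\theta^4$ by $\sqrt6\lambda\eps$.

Each normalized expectation below is consequently a smooth function of $(\eps,\theta,\lambda)$ and the scaled parameters, up to $\eps=\theta=0$. As $\eps\to0$, it converges uniformly on compact sets together with its derivatives in the scaled parameters, in $z$, and in $q\in(-1,1)$. For $\lambda\ge1.35$ the same is true of the total derivative in $\lambda$, because $d\theta/d\lambda\to0$. At $q=1$ we use only uniform convergence.

\subsection{Lemma~\ref{lem:solve} (the scalar equations)}

\paragraph{Part (a).}
We have $\phi_3=(H_4-3)/4$ and $\phi_3'=H_3$. Expanding the tilt and the map $y(x)$ to first order gives
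\[
\Eb[y\nu]=3-b-6m-24\chi+O(\eps^2),\qquad \Eb\nu^2=6+O(\eps).
\]
Divide the equations in \eqref{eq:null} by $\eps$ and $\eps^2$. At $\eps=0$ they become the scaled form of $3-b=6m+24\chi$ and $6\chi^2=\gamma(1-z)$. This system has an invertible Jacobian, so the implicit function theorem gives the solution and the limit of $D$.

Next, $\KL(\rho\,\|\,\NN(0,1))=\frac12m^2\operatorname{Var}\phi_3(g)+O(\eps^3)=\frac34m^2+O(\eps^3)$. This gives the limit of $I$. The remaining claims about $D$ and $I$ follow from convergence in $C^1$ and the identities
\[
\cE'(z)=\frac{3z-2}{4(1-z)^{3/2}},\qquad f'(z)=\frac{z(3z-2)}{4(1-z)^2}.
\]

The following identities hold at any solution of \eqref{eq:null}. Integration by parts gives $\Eb F'(x)=\Eb[F(x)(x+m\nu)]$, and $\Eb[x\nu]=\chi\Eb\nu^2$. Take $F=x$ and then $F=\chi\nu$. This yields
\begin{equation}
\Eb x^2=1-\gamma z,\qquad \Eb y^2=1-\gamma,\qquad \Eb y^4=b(1-\gamma),\qquad
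\Eb\frac{\chi\phi_b''(y)}{1+\chi\phi_b''(y)}=\gamma .
\label{eq:ident}
\end{equation}

\paragraph{Part (b).}
Put $\kappa=2\theta^4$. The same expansion gives $\Eb\nu^2=6+o(1)$ and
\[
\Eb[y\nu]=3-b-\kappa t^2-24\chi+o(\eps),\qquad
\Eb[Y_\theta\nu]=q(3-b-\kappa t-18\chi)+o(\eps).
\]
The limiting equations determine $\chi$ and $b$ from $t$, and reduce to $2\lambda t\sqrt{1-t}=1$. The root $t_\lambda>2/3$ is simple, so the implicit function theorem applies. The limit $R_\lambda(t_\lambda)$ has derivative $t_\lambda^2>0$ in $\lambda$, and it equals $\cE_*$ at $\lambda_*$. The claims about $\theta_c$ follow.

\paragraph{Part (c).}
The left side of \eqref{eq:stable} is $18\chi^2(1+o(1))$. After division by $\gamma$ it tends to $3(1-z)$ or to $3(1-t_\lambda)$. Both limits are uniformly below $1$. \hfill$\square$

\subsection{Lemma~\ref{lem:band} (lifted comparison)}

\paragraph{Step 1: finitely many parameters.}
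By compactness, it suffices to treat a small closed neighbourhood $U$ of one index $a$. Choose $s$ with $\sup_\ell\inf_{m,\chi}\Psi<\zeta$, and then $\ell_k$ with $s^2/2-J(\ell_k+s)<\zeta$. By continuity in $\ell$ and compactness, there are a partition $0=\ell_0<\dots<\ell_k$ and pairs $(m_j,\chi_j)$ such that
\begin{equation}
\frac{s^2}2-J(\ell_{j-1}+s)+m_j\Big(e+\frac{\ell_j^2}{2\chi_j}\Big)+L(m_j,\chi_j)<\zeta,
\qquad 1\le j\le k.
\label{eq:finite}
\end{equation}
Now replace $\psi_a$ by $\psi=\min_{a'\in U}\psi_{a'}$, and $e_a$ by $e=\max_{a'\in U}e_{a'}+\eta$. The growth bounds make the minimization in $M_\chi$ coercive, and give $M_\chi\ge-5x^2-C(1+|Y|)^C$. By dominated convergence, \eqref{eq:finite} persists when $U$ and $\eta$ are small.

Let $\cT$ be the compact set of $v\in E$ that satisfy the norm condition and $\sum_i\psi(Y_i,v_i)\le ne$. It suffices to bound $p_n=\Pr(W\cap\cT\ne\emptyset)$.

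\paragraph{Step 2: comparison.}
Realize $W$ as the range of a Gaussian map $G$ into $E$. When $W$ meets $\cT$, select a point $v$ of the intersection as a function of $W$. By (F2), the unit vector $u$ parallel to $G^{-1}v$ has $\|Gu\|^2/n\to1-\gamma$ in probability. Hence $\min_u\dist(Gu,\cT)<C\eta\sqrt n$ with probability at least $p_n/2$. By (F1),
\begin{equation}
\tfrac12p_n\Pr(Z\le-s\sqrt n)\le\Pr\big(\|h\|\ge\dist(g_E,\cT)+(s-C\eta)\sqrt n\big),
\label{eq:gordon}
\end{equation}
where $g_E$ is the projection on $E$ of a standard Gaussian vector $g\in\Rb^n$.

\paragraph{Step 3: exponential bounds.}
The vector $g-g_E$ is independent of $g_E$ and has bounded dimension. Replacing $g_E$ by $g$ in a lower tail bound for the distance therefore costs a constant factor and an additive constant in the distance.

If $\dist(g,\cT)\le\ell\sqrt n$, then $\sum_iM_\chi(Y_i,g_i)\le n(e+\ell^2/(2\chi))$. The function $\log\Eb_ge^{-mM_\chi(Y,g)}$ is continuous in $Y$ and has polynomial growth, so its empirical average tends to $L(m,\chi)$. Markov's inequality gives
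\[
\Pr\big(\dist(g_E,\cT)\le\ell\sqrt n\big)\le
\exp\Big\{n\Big[m\Big(e+\frac{\ell^2}{2\chi}\Big)+L(m,\chi)\Big]+o(n)\Big\}.
\]
Also $\Pr(\|h\|\ge r\sqrt n)\le e^{-nJ(r)+o(n)}$, where we set $J(r)=0$ for $r<0$.

Split the right side of \eqref{eq:gordon} according to the interval of the partition that contains $\dist(g_E,\cT)/\sqrt n$. For small $\eta$, the strict inequalities \eqref{eq:finite} and the choice of $\ell_k$ give $\limsup n^{-1}\log p_n<\zeta$. Decreasing $\eta$ once more proves the lemma. \hfill$\square$

\paragraph{The implication \eqref{eq:RS}.}
Choose $\ell_1>\sqrt\gamma$ with $\Eb M_\chi>e+\ell_1^2/(2\chi)$, and take $s=0$. For $\ell\le\ell_1$, one small $m>0$ makes $\Psi$ uniformly negative, since $\partial_mL(0,\chi)=-\Eb M_\chi$. For $\ell>\ell_1$, the choice $m=0$ gives $\Psi\le-J(\ell_1)<0$.

\subsection{Lemma~\ref{lem:ineq} (band inequalities)}
\label{app:ineq}

\paragraph{Step 1: the limiting exponent.}
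Write $m=\sqrt{2/3}\,\eps\hat m$, $\chi=\sqrt{2/3}\,\eps\hat\chi$, $s=\eps\hat s$, $\ell=\eps\hat\ell$ and $D=\sqrt{24}\,\eps\hat D$. Since $M_\chi=\psi-\frac\chi2(\partial_v\psi)^2+O(\chi^2)$,
\[
me+L=-m(\Eb\psi-e)+\frac{m\chi}2\Eb(\partial_v\psi)^2+\frac{m^2}2\Eb_Y\operatorname{Var}_g\psi+O(\eps^3),
\]
where $\psi$ is evaluated at $(Y,g)$. Define $P$, $A$ and $A'$ by
\[
(\Eb\psi-e)/\eps\to\sqrt{3/2}\,P,\qquad
\Eb_Y\operatorname{Var}_g\psi\to\tfrac32A,\qquad
\Eb(\partial_v\psi)^2\to\tfrac32A'.
\]
In the limit $Y$ is Gaussian. Up to additive constants, the potentials become
\[
\psi^A=\tfrac14H_4(qY+\tau v),\qquad
\psi^B=\tfrac32tH_2(Y)v^2+q\tau YH_3(v)+\tfrac14\tau^2H_4(v).
\]
Orthogonality of the Hermite polynomials gives $A$ and $A'$. The value of $P$ follows from $\Eb Y^2=1+O(\gamma)$ and the fourth moment of $Y$. For $Y\sim\mu_z$, read $\lambda=\cE(z)$ in the first row.
\begin{center}
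\begin{tabular}{lccc}
\toprule
& $P$ & $A$ & $A'$\\
\midrule
Family \eqref{eq:A} & $\hat D-\lambda t^2$ & $1-t^4$ & $4(1-t)$\\
Family \eqref{eq:B} & $(1+t)\cE(z)$ & $1+2t+3t^2$ & $4(1+t+t^2)$\\
\bottomrule
\end{tabular}
\end{center}
Let $\hat J$ be $J$ with $\gamma=1$. In the sense of Appendix~\ref{app:prelim},
\begin{equation}
\frac\Psi\gamma\longrightarrow
\hat\Psi=\frac{\hat s^2}2-\hat J(\hat\ell+\hat s)-\hat mP+\frac{\hat m^2A}2
+\frac{\hat m}2\Big(\hat\chi A'+\frac{\hat\ell^2}{\hat\chi}\Big).
\label{eq:limit}
\end{equation}
We take $\hat\chi$ proportional to $\hat\ell$, so the last term has no singularity. At $\ell=0$ the value is reached by letting $\chi\downarrow0$. For $\hat\ell$ above a large constant we take $m=0$, which makes $\Psi/\gamma$ smaller than any prescribed number. Only a compact range of $\hat\ell$ matters.

\paragraph{Step 2: part (a).}
Use the exact solution $(b_z,\chi_z,m)$ of \eqref{eq:null}, and set
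\[
\ell_z=\sqrt{\gamma(1-z)},\qquad s=z\sqrt{\gamma/(1-z)},\qquad \chi=\chi_z\ell/\ell_z .
\]
Regard $\Psi$ as a function of $(\ell,q)$. At $(\ell_z,0)$, the identities \eqref{eq:ident} give $e=\Eb\phi_b(y)$, and hence $e+\ell_z^2/(2\chi_z)=\Eb_\rho M$. The last two terms of $\Psi$ therefore sum to $-\KL(\rho\,\|\,\NN(0,1))$. Since $\ell_z+s=\sqrt{\gamma/(1-z)}$, the first two sum to $-\frac\gamma2(z+\log(1-z))$. Thus
\[
\Psi(\ell_z,0)=-I(z)\quad\text{exactly.}
\]

This point is also exactly critical. The function $\Psi$ is even in $q$, because $Y$ is symmetric. Its partial derivative in $\chi$ is $\frac m2(\Eb\nu^2-\ell_z^2/\chi_z^2)=0$. Its partial derivative in $\ell$ is $m\ell_z/\chi_z-J'(\ell_z+s)=s-s=0$.

In the limit, $\hat\chi=\hat\ell/2$ and $\hat s=2\hat m=z/\sqrt{1-z}$. Hence
\[
\hat\Psi=\frac{\hat s^2}2-\hat J(\hat\ell+\hat s)+\hat m\hat\ell(2-q^2)-\hat m\big(\cE(z)-\lambda q^4\big)+\frac{\hat m^2}2(1-q^8).
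\]
At $q=0$ this is concave in $\hat\ell$, with a unique maximum at $\sqrt{1-z}$. The Hessian in $(\hat\ell,q)$ at that point is $\operatorname{diag}(z-2,-z)$.

By convergence in $C^2$, the function $\Psi/\gamma$ is uniformly strongly concave on a fixed neighbourhood of its critical point. For $\hat\ell$ outside that neighbourhood and $|q|\le q_0$, uniform convergence keeps it below $-I(z)/\gamma$ by a fixed amount, provided that $q_0$ is small. On the compact range of $\hat\ell$ we obtain
\begin{equation}
\Psi(\ell,q)\le-I(z)-c\big((\ell-\ell_z)^2+\gamma q^2\big),\qquad |q|\le q_0 .
\label{eq:quad}
\end{equation}
The constants are uniform in $z$ and in $\lambda\le\Lambda$. This proves (a).

\paragraph{Step 3: two sufficient conditions.}
Put $w=z_*/(4-3z_*)$. We claim that either of the conditions
\begin{equation}
\text{(i)}\quad P>\sqrt{A'},
\qquad\qquad
\text{(ii)}\quad P>\cE_*\sqrt{wA+(1-w)A'/4}\ \text{ and }A'>0
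\label{eq:crit}
\end{equation}
implies $\Sigma<0$ for small $\gamma$. The required bound on $\gamma$ is uniform over any compact set of parameters at each point of which one of the two conditions holds.

For (i), we have $S/\eps\to\sqrt{3/2}\,\big(P-\hat\chi A'/2-1/(2\hat\chi)\big)$. This is positive for a suitable $\hat\chi$, so \eqref{eq:RS} applies.

For (ii), put $B=z_*/(1-z_*)$. Choose $\hat m=P/(A+A'/B)$, $\hat s=\hat m\sqrt{A'}$ and $\hat\chi=\hat\ell/\sqrt{A'}$. Bound $\hat J$ from below by taking $z=z_*$ in its definition, and maximize \eqref{eq:limit} over $\hat\ell$. The result is
\[
\hat\Psi\le\frac12\log(1+B)+\frac{\hat s^2}{2B}-\hat mP+\frac{\hat m^2A}2
=\frac12\Big[\log(1+B)-\frac{P^2}{A+A'/B}\Big].
\]
The equation $f(z_*)=0$ is equivalent to $(1+4/B)\log(1+B)=\cE_*^2$, and $w=B/(B+4)$. The bracket is therefore negative under (ii).

\paragraph{Step 4: part (b).}
Since $\cE$ is increasing and $z_\gamma\to z_*$, it suffices to check \eqref{eq:crit} at $z=z_*$ for $t\in(0,1]$. For family \eqref{eq:B}, condition (ii) reads $t(1-w-2wt)>0$. Condition (i) reads $4-4t/(1+t)^2<\cE_*^2$. By Appendix~\ref{app:num}, the first holds on $(0,2/5]$ and the second on $[2/5,1]$.

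\paragraph{Step 5: part (c) near $q_1$.}
Take $b=b_1$ and $D=D_1$. Put $\chi'=\chi_1\tau/\tau_1$, and use \eqref{eq:RS} with $\chi=\chi'/\tau^2$. Let $M$ be the envelope \eqref{eq:prox} with parameter $\chi'$. Then
\[
S(q)=\Eb M(qY_\theta+\tau g)-\frac{\gamma\tau^2}{2\chi'}-e^A_q .
\]
At $q=q_1$, equations \eqref{eq:signal} give $\Eb[g\nu]=\gamma\tau_1/\chi_1$, $\Eb y^2=r_{q_1}$ and $\Eb y^4=b_1r_{q_1}$. Hence $S(q_1)=0$.

At the same point, the partial derivative in $\chi'$ vanishes by the second equation of \eqref{eq:signal}. The derivative of $e^A_q$ vanishes because $(3-D_1)r_{q_1}=b_1$. What remains is
\[
S'(q_1)=\Eb\big[\nu\,(Y_\theta-q_1g/\tau_1)\big]+\gamma q_1/\chi_1=0 .
\]
Finally, $S/\eps\to\sqrt{3/2}\,\big(R_\lambda(t_\lambda)-R_\lambda(q^2)\big)$ in $C^2$ near $\sqrt{t_\lambda}$, and $R_\lambda''(t_\lambda)<0$ because $t_\lambda>2/3$. So $S(q)>0$ for $q\ne q_1$ in a neighbourhood of $q_1$ whose size does not depend on $\gamma$. Increasing $D$ increases $S$ strictly. This proves (c) on that neighbourhood.

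\paragraph{Step 6: part (c) elsewhere.}
The exponent $\Sigma^A$ is nonincreasing in $D$, so consider the smallest permitted depth. Its scaled limit is $\hat D=\cE_*$ for $\lambda\le\lambda_*$. For $\lambda>\lambda_*$ it is
\[
\hat D=R_\lambda(t_\lambda)\ge R_\lambda(z_*)=\cE_*+(\lambda-\lambda_*)z_*^2 .
\]
In both cases $P\ge\cE_*-\lambda_*t^2$ for $t\le1/3$. With $k=\lambda_*/\cE_*$, condition (ii) then follows from
\[
t\big(1-w-2kt+(k^2+w)t^3\big)>0 .
\]
This holds on $(0,1/3]$ by Appendix~\ref{app:num}.

On $[1/3,1]$ we use condition (i), which reads $R_\lambda(t)<\hat D$. It holds at $t=1/3$, because $R_{\lambda_*}(1/3)<\cE_*$. The derivative $R_\lambda'$ is strictly concave and tends to $-\infty$ at $1$. For $\lambda\ge1.35$, the only other possible location of a maximum on $[1/3,1]$ is therefore $t_\lambda$. Hence (i) holds for $t\ne t_\lambda$. For $\lambda\le1.35$ it holds on the whole interval, since $R_\lambda<R_{\lambda_*}\le\cE_*$ there. Step 3 now covers the compact set left by Step 5. \hfill$\square$

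\subsection{Proposition~\ref{prop:attain} (the exponent is attained)}

Let $\cA_n$ consist of the vectors whose first $k_n$ empirical moments are within $1/k_n$ of those of $\mu_z$. Let $k_n\to\infty$ so slowly that $\mu_z^{\otimes n}(\cA_n)\to1$. A change of measure and the law of large numbers give
\begin{equation}
\Pr(g\in\cA_n)\ge\exp\{-n\KL(\mu_z\,\|\,\NN(0,1))-o(n)\}.
\label{eq:sanov}
\end{equation}

\paragraph{Step 1: counting global minimizers.}
For a unit vector $u$, write
\[
Y=Gu,\qquad \bar b=\textstyle\sum_iY_i^4/\sum_iY_i^2,\qquad \bar\nu=Y^3-\bar bY .
\]
Then $\bar\nu\perp Y$. The critical points of $K(u)=n\sum_iY_i^4/(\sum_iY_i^2)^2$ are the zeros of the tangent field $G^\top\bar\nu$. Let $N$ count the $u$ with $Y\in\cA_n$ such that $\pm u$ are the only global minimizers of $K$. Since $N\le2$, the required probability is at least $\Eb N/2$.

Fix $u$, and let $G'$ be the restriction of $G$ to $u^\perp$. Given $Y$, the field equals $G'^\top\bar\nu\sim\NN(0,\|\bar\nu\|^2I_{d-1})$. Let $Q$ be its derivative at a zero. The Kac--Rice formula gives
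\begin{equation}
\Eb N=|S^{d-1}|\;\Eb\Big[\frac{\mathbf 1\{Y\in\cA_n\}}{(2\pi\|\bar\nu\|^2)^{(d-1)/2}}\,
\Eb\big(|\det Q|\,\mathbf 1\{u\text{ is counted}\}\,\big|\,Y,\ G'^\top\bar\nu=0\big)\Big].
\label{eq:KR}
\end{equation}
The formula holds with this measurable weight. It is the coarea formula for the two projections of $\{(u,G):G^\top\bar\nu=0,\ \bar\nu\ne0\}$, which is a manifold because the field is a submersion in $G'$ (Blum et al., 1998, Chapter 13).

Put $T=\operatorname{diag}(3Y_i^2-\bar b)$. Differentiating and using $G'^\top\bar\nu=0$ gives
\[
Q=G'^\top\big(T-2\bar b\,YY^\top/\|Y\|^2\big)G'.
\]
Since $TY=3\bar\nu+2\bar bY$, this equals $\tilde G^\top T\tilde G$, where $\tilde G$ is $G'$ projected on $E=\{Y,Y^3\}^\perp$. Under the conditioning, $\tilde G$ is a standard Gaussian map into $E$. Its range $W$ is uniformly random in $E$, and the range of $G$ is $\operatorname{span}(Y)\oplus W$.

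Steps 2 and 3 concern an arbitrary deterministic sequence $Y\in\cA_n$. Their conclusions are therefore uniform over $\cA_n$.

\paragraph{Step 2: the conditioned point is the global minimizer.}
Up to sign and scale, every competitor has the form $qY+\tau v$ with $q\in[0,1)$, $v\in W$ and $\|v\|=\|Y\|$.

If it does at least as well as $Y$, then $n^{-1}\sum_i\psi^A_q(Y_i,v_i)\le e^A_q+o(1)$. By Lemma~\ref{lem:band} with $\zeta=0$, with high probability this happens for no $q\le q_0$.

Since $v$ is orthogonal to $Y$ and $Y^3$, we also have the exact identity
\[
\sum_i(qY_i+\tau v_i)^4-\sum_iY_i^4
=4\tau^2\Big[\sum_i\psi^B_q(Y_i,v_i)-\frac{1+t}4\sum_iY_i^4+\frac32\|Y\|^2\Big].
\]
By Lemma~\ref{lem:band}, with high probability the bracket is at least $\eta n/2$ for all $v$ and all $q\in[q_0,1]$. Thus $u$ is counted with high probability.

At $q=1$ the bracket equals $v^\top Tv/2$. The least singular value of $\tilde G$ is of order $\sqrt n$. Hence, with high probability, $Q\succeq c\,d\,I$ for some $c>0$ that does not depend on $n$.

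\paragraph{Step 3: the determinant.}
Let $\omega=\phi_b''(y)$ with $y\sim\mu_z$. The empirical law of the diagonal of $T$ converges to that of $\omega$. The projection on $E$ is a perturbation of bounded rank.

By Silverstein and Bai (1995, Theorem 1.1), the spectral law of $Q/d$ therefore converges weakly to a law $\sigma$, whose transform $a(p)=\int(x+p)^{-1}\sigma(dx)$ satisfies
\begin{equation}
\gamma pa+\Eb\frac{a\omega}{1+a\omega}=\gamma
\label{eq:MP}
\end{equation}
for nonreal $p$. By Step 2, $\sigma$ is supported in $[c,\infty)$. It has finite mean, since $\operatorname{tr}Q/d^2$ is bounded in probability. Equation \eqref{eq:MP} extends by continuity to those $p\ge0$ at which $a(p)<1/b$.

On $[0,1/b)$ the function $a\mapsto\Eb[a\omega/(1+a\omega)]$ is concave. At $a=\chi$ it equals $\gamma$, by \eqref{eq:ident}. Its derivative there is
\[
\frac1\chi\Big(\gamma-\Eb\Big[\Big(\frac{\chi\omega}{1+\chi\omega}\Big)^2\Big]\Big),
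\]
which is positive by \eqref{eq:stable}. So the function is below $\gamma$ on $[0,\chi)$.

As $p$ decreases from infinity, $a(p)$ increases continuously from zero. By \eqref{eq:MP} it cannot reach $\chi$ at any $p>0$. Letting $p\downarrow0$ then gives $a(0)=\chi$. Now
\[
\int\log(x+p)\,\sigma(dx)=\gamma^{-1}\Eb\log(1+a\omega)+pa-1-\log a,\qquad a=a(p),
\]
because both sides have derivative $a(p)$ and their difference vanishes as $p\to\infty$. Take $p=0$. Weak convergence and the lower bound on the spectrum give, with high probability,
\begin{equation}
\log\det Q\ge d\log\frac d{\mathrm e\chi}+n\,\Eb\log(1+\chi\omega)-o(n).
\label{eq:det}
\end{equation}

\paragraph{Step 4: combination.}
We have $\log|S^{d-1}|=\frac d2\log(2\pi\mathrm e/d)+o(n)$ and $\|\bar\nu\|^2/n\to\gamma(1-z)/\chi^2$. The change of variables $x=y+\chi\phi_b'(y)$ and the identities \eqref{eq:ident} give
\[
\KL(\mu_z\,\|\,\NN(0,1))=\KL(\rho\,\|\,\NN(0,1))+\Eb\log(1+\chi\omega)-\frac{\gamma(1-z)}2 .
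\]
Insert these relations, \eqref{eq:sanov} and \eqref{eq:det} into \eqref{eq:KR}. The terms $\Eb\log(1+\chi\omega)$ cancel, and
\[
\liminf\frac1n\log\Eb N\ge
-\frac\gamma2\big(1+\log(1-z)\big)+\frac{\gamma(1-z)}2-\KL(\rho\,\|\,\NN(0,1))=-I(z).
\]
\hfill$\square$

\subsection{Theorem~\ref{thm:null} (exact null law)}
\label{app:thm1}

\paragraph{Part (c).}
The centred projections form a uniformly random subspace of $\mathbf 1^\perp$. Lemma~\ref{lem:band} and Lemma~\ref{lem:ineq}(a), applied at $q=0$, give the upper bound $-I(z)$.

For $z'\in(z,0.99]$ we have $I(z')>0$. Lemmas~\ref{lem:solve} and~\ref{lem:ineq} therefore verify the hypotheses of Proposition~\ref{prop:attain} at $z'$. Vectors in $\cA_n$ have mean $o(1)$, so their centred excess kurtosis tends to $-D(z')<-D(z)$. This gives the lower bound $-I(z')$, and we let $z'\downarrow z$. The statement about the range holds because $\cE(0.98)>3.7>2\cE_*$.

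\paragraph{Part (a).}
Part (c) shows that $\min\hat\kappa\ge-D_0-o(1)$ with high probability.

For the converse, fix $z>z_\gamma$. The function $G\mapsto\min_{\|u\|=1}\dist(Gu,\cA_n)$ is $1$-Lipschitz, and it vanishes with probability at least $e^{-nI(z)-o(n)}$. By Gaussian concentration, it is at most $(\sqrt{2I(z)}+o(1))\sqrt n$ with high probability.

By (F3), the range of $G$ then contains a vector within $C_\gamma\sqrt{I(z)}+o(1)$ of $\cA_n$ in the $\ell_\infty$ norm. Its first four empirical moments are within $C'_\gamma\sqrt{I(z)}+o(1)$ of those of $\mu_z$. Let $z\downarrow z_\gamma$, so that $I(z)\to0$.

\paragraph{Part (b).}
Take $z=z_\gamma$, a smooth compactly supported function $F$, and $\delta>0$. Put $\bar F=\int F\,d\mu_z$. Suppose that the scaled minimizing projection $v$ has $n^{-1}\sum_iF(v_i)\le\bar F-\delta$. By part (a), it then meets the level $e^A_0+\beta(\bar F-\delta)+o(1)$ for the potential $\phi_b+\beta F$, for any fixed $\beta>0$.

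Use the parameters of Step 2 in Appendix~\ref{app:ineq} for this potential and level. At $\beta=0$, inequality \eqref{eq:quad} shows that $\Psi\le0$, with equality only at $\ell_z$. At that point
\[
\partial_\beta\Psi=m(\bar F-\delta)-m\,\Eb_\rho F(y(x))=-m\delta<0 .
\]
Hence $\Sigma<0$ for small $\beta>0$, and Lemma~\ref{lem:band} excludes the event. Applying this to $F$ and to $-F$ proves the claim. \hfill$\square$

\subsection{Theorem~\ref{thm:signal} (exact recovery threshold)}
\label{app:thm2}

Write the data matrix as $[\,Y\ G\,]$, where $G$ is an $n\times(d-1)$ standard Gaussian matrix. Let $\bar Y$ be the centred first column. We may condition on a sequence along which its empirical moments converge to those of $Y_\theta$.

\paragraph{Step 1: bands and population correlation.}
Let $\tilde G$ be $G$ projected on $E=\{\mathbf 1,\bar Y\}^\perp$, and let $W$ be its range. The centred projection on $u=(u_1,u')$ is
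\[
\big(u_1+\langle h,u'\rangle/\|\bar Y\|\big)\bar Y+\tilde Gu',
\]
where $h=G^\top\bar Y/\|\bar Y\|$ is standard Gaussian and independent of $\tilde G$.

Rescale $\hat u$ so that its centred projection is $\hat q\bar Y+\hat\tau v$, with $\hat q\in[0,1]$, $v\in W$ and $\|v\|^2=n(1-\gamma)$. This vector is a function of $(\bar Y,W)$. By (F2), $\|\hat u'\|^2=\hat\tau^2+o_P(1)$. Since $\hat u'$ is independent of $h$, we also have $\langle h,\hat u'\rangle=O_P(1)$. Therefore
\begin{equation}
\mathrm{corr}^2(\hat u)=\hat q^2+o_P(1).
\label{eq:corr}
\end{equation}

If $q\bar Y+\tau v$ has excess kurtosis at most $-D+o(1)$, then $v$ meets the level $e^A_q+o(1)$ in \eqref{eq:A}. By Lemma~\ref{lem:band}, with high probability this happens nowhere on a compact set of $q$ on which $\Sigma^A(q;b,D)<0$. We say that those bands are \emph{excluded at depth $D$}. They are then also excluded at every greater depth.

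\paragraph{Step 2: both depths are attained.}
Theorem~\ref{thm:null}, applied to $G$, gives $\min\hat\kappa\le-D_0+o_P(1)$.

For $\lambda\in[1.35,\Lambda]$, use the solution of \eqref{eq:signal} and put
\[
F(Y,h)=\frac{x-y(x)}{\tau_1},\qquad x=q_1Y+\tau_1h .
\]
This function is Lipschitz. By \eqref{eq:signal} and \eqref{eq:stable}, $\Eb F(Y_\theta,g)^2=\gamma$ and $\Eb(\partial_hF(Y_\theta,g))^2<\gamma$. Start from a fixed unit vector $u^0$ and $h^0=Gu^0$. With $F^j=F(Y,h^j)$, iterate
\[
u^{j+1}=-\frac1{d-1}\Big(G^\top F^j-u^j\sum_i\partial_hF(Y_i,h^j_i)\Big),
\qquad h^{j+1}=Gu^{j+1}+F^j .
\]

We apply the state evolution theorem for this iteration (Bayati and Montanari, 2011; Berthier et al., 2020). For each fixed $j\ge1$, it states that the empirical law of $(Y_i,h_i^{j-1},h_i^j)$ converges in probability in the quadratic Wasserstein distance. The limit is the law of $(Y_\theta,g,g')$, where $g,g'$ are standard Gaussians with correlation $c_j$, independent of $Y_\theta$. Here $c_1=0$ and $c_{j+1}=\Gamma(c_j)$, where $\Gamma(c)$ is $\gamma^{-1}\Eb[F(Y_\theta,g)F(Y_\theta,g')]$ at correlation $c$.

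The Hermite expansion in $g$ shows that $\Gamma$ is a power series with nonnegative coefficients. It satisfies $\Gamma(1)=1$ and $\Gamma'(1)<1$. Hence $\Gamma(c)>c$ on $[0,1)$, and $c_j\to1$. Now consider the vector
\[
y(q_1Y+\tau_1h^j)=q_1Y+\tau_1Gu^j+\tau_1(F^{j-1}-F^j).
\]
The function $y(x)^4$ grows at most quadratically. The first four empirical moments of this vector therefore converge to those of the scalar $y$ in \eqref{eq:signal}, which has mean zero and excess kurtosis $-D_1$.

Moreover, $\|F^{j-1}-F^j\|^2/n\to2\gamma(1-c_{j+1})$. By (F3), the vector can be moved into the column space of the data by an $\ell_\infty$ perturbation that is arbitrarily small for large $j$. Thus $\min\hat\kappa\le-D_1+o_P(1)$.

\paragraph{Step 3: below the threshold.}
Let $\theta<\theta_c$. Then $\lambda<1.35$ or $D_1<D_0$. By Lemma~\ref{lem:ineq}(a) at $z=z_\gamma$ and Lemma~\ref{lem:ineq}(c), the bands $q\in[\delta,1]$ are excluded at depth $D_0$ for every $\delta>0$. With Step 2 this gives $\hat q\to0$.

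For $z>z_\gamma$, all bands are excluded at depth $D(z)$. Hence $\hat\kappa(\hat u)\to-D_0$. Together with \eqref{eq:corr}, this proves (a).

\paragraph{Step 4: above the threshold, with $\lambda\le\Lambda$.}
Now $D_1>D_0$. Choose $z>z_\gamma$ with $D(z)<D_1$. Lemma~\ref{lem:ineq}(a) excludes the bands $q\le q_0$ at depth $D(z)$.

Lemma~\ref{lem:ineq}(c) excludes the remaining bands with $|q-q_1|\ge\delta$ at depth $D_1$, and it excludes all of them at any greater depth. With Step 2 this gives $\hat q\to q_1$ and $\hat\kappa(\hat u)\to-D_1$.

For small $\gamma$ we have $q_1^2>0.8$ on this range. The range contains $(\theta_c,2\theta_c]$, because $16\lambda_*<24\le\Lambda$. This proves (c), and it proves (b) for $\lambda\le\Lambda$.

\paragraph{Step 5: strong signals.}
The true direction attains the depth $D=2\theta^4$ in the limit. Apply \eqref{eq:RS} to family \eqref{eq:A} with this $D$, with $b=3$ and with $\chi=\eps$. Since $\partial_v^2\psi\ge-4$, we have $M_\chi\ge\psi-\chi(\partial_v\psi)^2$. Hence
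\[
S\ge\tfrac12\theta^4(1-t^2)-C\eps=\eps\big(\tfrac{\sqrt6}2\lambda(1-t^2)-C\big),
\]
where $C$ is absolute for $\theta\in(0,1)$ and $\eps\le1/20$. Fix $\Lambda\ge24$ so large that the right side is positive for $\lambda\ge\Lambda$ and $t\le0.8$. Those bands are excluded, and \eqref{eq:corr} completes the proof of (b). \hfill$\square$

\subsection{Corollary~\ref{cor:expand}}

The proof of Theorem~\ref{thm:null}(a) applies without centring, with $E=\Rb^n$. It shows that the minimum of $n\|y\|_4^4/\|y\|_2^4$ over $V$ tends to $3-D_0$. This is the statement about sections.

For the expansion, take $z=z_\gamma$. By \eqref{eq:null} and \eqref{eq:ident}, the equation $I(z)=0$ reads
\begin{equation}
-\frac{b(1-\gamma)}4=-\frac1m\log\Eb e^{-mM(g)}-\frac\gamma{2m}\log\Big(1+\frac m\chi\Big).
\label{eq:oneRSB}
\end{equation}
Use $M=\phi_b-\frac\chi2\phi_b'^2+\frac{\chi^2}2\phi_b'^2\phi_b''+O(\chi^3)$, and expand the logarithm to the third cumulant. The Gaussian moments needed are
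\[
\Eb[H_2H_3^2]=36,\qquad \Eb[H_4H_3^2]=216,\qquad \Eb H_4^3=1728 .
\]
Subtract $\Eb\phi_b(g)=3/4-b/2$ from both sides of \eqref{eq:oneRSB}. This gives
\[
D_0=\Big[12\chi+3m+\frac{2\gamma}m\log\Big(1+\frac m\chi\Big)\Big]-\big(216\chi^2+108m\chi+18m^2\big)+O(\eps^3).
\]
The leading values $\chi=\sqrt{\gamma(1-z_*)/6}$ and $m=\chi z_*/(1-z_*)$ form a critical point of the square bracket, where it equals $\cE_*\sqrt{24\gamma}$. The true values differ from these by $O(\eps^2)$, and the Hessian of the bracket is $O(1/\eps)$. Substituting the leading values therefore costs $O(\eps^3)$, and \eqref{eq:expand} follows. \hfill$\square$

\section{Numerical checks}
\label{app:num}

The proof uses only the following arithmetic. The function $f$ starts at $f(0)=0$, decreases on $(0,2/3)$ and increases afterwards. Since $f(0.804)<-0.001$ and $f(0.805)>0.001$, its zero satisfies $0.804<z_*<0.805$. Now
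\[
\cE_*=\frac{4-3z_*}{2\sqrt{1-z_*}},\qquad
\lambda_*=\frac1{2z_*\sqrt{1-z_*}},\qquad
w=\frac{z_*}{4-3z_*},\qquad
k=\frac1{z_*(4-3z_*)} .
\]
Each of these is monotone in $z_*$ on that interval. Hence
\[
1.793<\cE_*<1.795,\qquad 1.404<\lambda_*<1.407,\qquad 0.506<w<0.508,\qquad 0.783<k<0.784 .
\]

\paragraph{(A) Lemma~\ref{lem:ineq}(b).}
For $t\le2/5$ we have $1-w-2wt>0.08$. For $t\in[2/5,1]$ we have $4-4t/(1+t)^2<3.19$, whereas $\cE_*^2>3.21$.

\paragraph{(B) Lemma~\ref{lem:ineq}(c).}
The cubic $1-w-2kt+(k^2+w)t^3$ decreases on $[0,1/3]$. At $t=1/3$ it exceeds $0.492-0.523+0.041>0$. Finally, $R_{\lambda_*}(1/3)<0.157+1.633=1.790<\cE_*$.

\end{document}
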